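# A Spectral Formula for Searching Deep, Wide Random Networks on the Boolean Cube

Claude

*Autonomous unpublished manuscript*

## Abstract

When a random neural network is close to a simple function, can anyone find an input on which the two differ? How many evaluations does this take? Does it help to choose them adaptively?

We study these questions for deep, infinitely wide networks on the boolean cube $\{\pm1\}^d$, with a number of evaluations that is superpolynomial and subexponential in $d$. Write this number as $(d/k)^k$, and let $W(p)$ be the variance that the conjugate kernel places on degrees $1$ to $p$. Suppose that every fixed positive degree is negligible and that $W$ obeys a sublinear growth bound. We prove that the largest deviation from the network's mean that any algorithm can find is asymptotically
$$\sup_p\sqrt{2d\,W(p)\,h(k/p)},$$
where $h$ is an explicit entropy function. The upper bound allows unlimited computation and adaptivity, and nonadaptive polynomial regression attains it.

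For bias-free relu networks of depth $L$, the formula reveals a wide gap. The sign of the network becomes constant at $L\asymp d^{1/2}$, but it already looks constant to all polynomial-query algorithms when $L\gg d^{1/3}$. In between, an input with the other label exists within $o(d)$ bit flips, yet finding any such input takes $\exp\Theta\big(\frac{L^6}{d^2}\log\frac{d^3}{L^6}\big)$ queries. We compute the limiting success probability exactly.

## 1 Introduction

One proposed explanation of generalization is that random neural networks favor simple functions (Valle-Pérez et al., 2019). Yang and Salman (2019) recast this proposal in terms of the *conjugate kernel* (CK), the covariance of an infinitely wide random network. They diagonalized the CK on the boolean cube and measured the share of its trace in each degree, which they called the *fractional variance*. For relu, most of the trace lies in degree 0, so the network resembles a constant. For deep erf networks with large weights, the trace moves to high degrees, and the network resembles white noise.

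Fractional variances describe a network on a typical input. They do not obviously say anything about an observer who looks for atypical inputs. Such an observer can climb gradients, fit local models, and aim each evaluation using all earlier answers. Can the spectrum tell us what the best observer will find?

This seems to be a hard question. A wide random network on the cube is a mixed $p$-spin Ising spin glass. The sharp algorithmic limits known for these models concern restricted classes, such as Lipschitz algorithms (Huang and Sellke, 2021). They do not describe the long range of budgets between efficient search and exhaustive search.

We show that, for deep networks, this range has an exact description in terms of the spectrum alone.

**Our Contributions.** Our main result (Theorem 3.1) determines the best output that $N$ adaptive queries can find. It holds for $\log d\ll\log N\ll d$, under two regularity conditions on the spectrum. An optimal strategy is to sample inputs with a suitable fixed proportion of $+1$s, fit a polynomial, and maximize the fit. Thus adaptivity gains nothing to leading order.

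We apply the formula to both families studied by Yang and Salman.

- **Relu networks without biases** have a phase $d^{1/3}\ll L\ll d^{1/2}$ in which they take both signs, but no polynomial number of queries can exhibit this. We find the exact tradeoff between queries and success probability throughout the phase. For each fixed polynomial budget, the gap is already present at polynomial width (Section 4).
- **Erf networks without biases**, in the chaotic phase, take a number of queries to search that is doubly exponential in the depth, as long as the typical degree is $o(d)$. Again we find the whole tradeoff curve (Section 5).

All results concern networks at initialization and observers who see outputs but not weights. Earlier work and the origins of our tools are discussed in Appendix A. The proofs are in Appendices B–D.

## 2 Random Networks and Their Observers

We use the normalized inner product $\langle x,y\rangle=\frac1d\sum_i x_iy_i$ on $\mathbb R^d$, so that points of the cube have norm $|x|=1$. We write $\mathbf 1=(1,\dots,1)$. Logarithms are natural, limits are taken as $d\to\infty$, and $a\ll b$ means $a/b\to0$.

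**Conjugate Kernel.** As its widths tend to infinity, a multilayer perceptron (MLP) with Gaussian weights converges to a centered Gaussian process $f$ (Neal, 1996; Lee et al., 2018). On the cube, its covariance has the form
$$\mathbb E f(x)f(y)=\Phi(\langle x,y\rangle),\qquad \Phi(t)=\sum_{p\ge0}a_pt^p,\quad a_p\ge0,\quad \Phi(1)<\infty .$$
We call any such $\Phi$ a *neural kernel*, and we call $p$ the *degree*. Yang and Salman show that, for fixed $\Phi$, the degree $p$ fractional variance tends to $a_p/\Phi(1)$. We will let $\Phi$ vary with $d$, so that the depth can grow. The spectrum enters our results through
$$W(p)=\sum_{1\le j\le p}a_j,\qquad p\in[0,\infty].$$

**Query Algorithms.** An *$N$-query algorithm* knows $\Phi$, evaluates $f$ exactly at no more than $N$ points of the cube, and outputs a point $\hat x$ of the cube. It may be randomized and adaptive, and its computation is unrestricted. It is *nonadaptive* if its query points do not depend on $f$. Its *gain* is $f(\hat x)-\bar f$, where $\bar f$ is the mean of $f$ over the cube.

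**The Entropy of a Slice.** Let $H$ be the binary entropy. For $0\le u\le1$, define
$$h(u)=H\Big(\frac{1-\sqrt{1-u}}2\Big)=\log2-\sum_{n\ge1}\frac{(1-u)^n}{2n(2n-1)},$$
and set $h(u)=\log2$ for $u>1$. The *slice* $\{x:\langle x,\mathbf 1\rangle=\sqrt{1-u}\}$, if nonempty, has $e^{dh(u)+O(\log d)}$ points.

The series shows that $h$ is continuous, nondecreasing and concave. Since $h(0)=0$, we have $h(cu)\le c\,h(u)$ for $c\ge1$. Also $h(u)=O(u\log(e/u))$ on $(0,1]$.

## 3 The Spectrum Determines What Can Be Found

Any budget with $\log d\ll\log N\ll d$ can be written as
$$\log N=(1+o(1))\,k\log(d/k),\qquad 1\ll k\ll d. \tag{1}$$
So $N$ is roughly the dimension of the space of polynomials of degree $k$. Define
$$F(k)=\sup_{p\ge1}\sqrt{2W(p)\,h(k/p)}=\sup_{0<u\le1}\sqrt{2W(k/u)\,h(u)} .$$

**Theorem 3.1.** *Let $N$ and $k$ satisfy (1). Let $\Phi=\Phi_d$ be neural kernels, and let $w=w_d>0$ be a scale such that*

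- *(A1) $W(p)/w\to0$ for every fixed $p$;*
- *(A2) there are constants $C_0$ and $0<\gamma<1$ with $W(p)\le C_0\,w\,(\min(p,d)/k)^\gamma$ for all $p\ge k$.*

*Then the following hold for every $\delta>0$.*

*(i) Uniformly over $N$-query algorithms, the gain is at most $\sqrt d\,\big(F(k)+\delta\sqrt w\big)$ with probability tending to 1.*

*(ii) Some nonadaptive $N$-query algorithm has gain at least $\sqrt d\,\big(F(k)-\delta\sqrt w\big)$ with probability tending to 1.*

Two choices of scale are useful. With $w=W(\infty)$, condition (A2) is automatic. With $w=W(k)$, the error is small relative to the main term, because $F(k)^2\ge 2W(k)\log2$. In all the applications below, $w\asymp F(k)^2$. Condition (A1) is where we use large depth.

**Where Does the Formula Come From?** On the slice with parameter $u$, each coordinate is a constant plus a fluctuation of variance $u$. A product of $p$ coordinates therefore has most of its weight in degree about $pu$. So a budget that can learn degree $k$ on the whole cube can learn degree $k/u$ on the slice.

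The learned function has variance about $W(k/u)$. Its maximum is close to that of $e^{dh(u)}$ independent Gaussians, namely $\sqrt{2d\,W(k/u)\,h(u)}$. A smaller slice lets us learn more of the function but leaves fewer candidates, and $F(k)$ is the best compromise.

**Why Does Adaptivity Not Help?** One might first learn the low degrees, then move to a promising region, then learn higher degrees there, and so on. We prove that the gains from such stages cannot add up.

At every time, only $e^{o(d)}$ inputs have posterior mean appreciably above $\sqrt d\,F(k)$. An observer who passes this level therefore has too few candidates left to gain more. The reason is geometric: any exponentially large set of inputs whose values are well explained by $N$ queries must contain a tight cluster. Tight clusters are few enough for a union bound.

The simplest example is a kernel with a single degree.

**Corollary 3.2.** *Let $\Phi(t)=t^p$ with $1\ll p\ll d$. Let $\log N=(\alpha+o(1))\,p\log(d/p)$ for a fixed $\alpha\in(0,1]$. Then the optimal gain, in the sense of Theorem 3.1, is*
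$$\sqrt{2d\,H\Big(\frac{1-\sqrt{1-\alpha}}{2}\Big)}+o(\sqrt d).$$

This is the case $w=1$, $k=\alpha p$. It gives the full tradeoff between queries and energy for the pure Ising $p$-spin glass with growing $p$, from energy zero up to the ground state $\sqrt{2d\log2}$.

## 4 Deep Relu Networks Look Constant Before They Are Constant

Consider a relu MLP with $L$ hidden layers and no biases. Up to a factor that does not affect signs, its CK is the $L$-fold composition (Cho and Saul, 2009)
$$\Phi_L=\Lambda^{\circ L},\qquad \Lambda(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}.$$
Here $a_0=1-\Theta(L^{-2})$. By the measure of fractional variance, the network is thus nearly constant as soon as $L$ is large.

An observer can refute the claim that the network's sign is constant by finding an input whose label differs from that of $\mathbf 1$. Let
$$\pi_N=\sup_{N\text{-query algorithms}}\mathbb P\big(f(\hat x)f(\mathbf 1)<0\big),\qquad c_*=27\sqrt2\,\pi^{5/2}.$$

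**Theorem 4.1.** *Let $f$ have kernel $\Phi_L$, where $L=L(d)\ge 1$.*

*(a) If $L\ll d^{1/3}$, then $\pi_N\to1$ for $N=d^9$.*

*(b) If $d^{1/3}\ll L\ll d^{1/2}$ and $b>0$ is fixed, then*
$$\log N=(b+o(1))\,\frac{L^6}{d^2}\log\frac{d^3}{L^6}\quad\Longrightarrow\quad \pi_N\to\operatorname{erf}\big(\sqrt{c_*\log2}\;b^{1/4}\big).$$
*In particular, $\pi_N\to0$ for every polynomial $N$.*

*(c) In the same range of depths, let $L^2\ll r\le d$. With probability tending to 1, some $x$ within Hamming distance $r$ of $\mathbf 1$ has $f(x)f(\mathbf 1)<0$.*

*(d) If $L\gg d^{1/2}$, then $\operatorname{sign}f$ is constant with probability tending to 1.*

The bias toward the constant function therefore sets in at three different depths.

| Sense in which the sign is constant | Depth |
|---|---|
| On most inputs | $L\gg1$ |
| To every polynomial-query observer | $L\gg d^{1/3}$ |
| On all inputs | $L\gg d^{1/2}$ |

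Between the last two depths, adversarial examples lie within $o(d)$ bit flips. A polynomial-query attacker nevertheless cannot find an input of the other class anywhere in the cube. This is also true at finite width.

**Proposition 4.2.** *Let $d^{1/3}\ll L\ll d^{1/2}$. Consider a bias-free relu MLP with independent centered Gaussian weights, of equal variance within each layer, whose $L$ hidden layers have a common width $n\ge N^4d^{19}$. Then $\pi_N$ differs from its infinite-width value by $o(1)$, and Theorem 4.1(c) still holds.*

## 5 Deeper Erf Networks Are Much Harder to Search

Now take $\phi=\operatorname{erf}$, no biases, and weight variance $\sigma_w^2>\pi/4$. This is the chaotic phase. Let $q>0$ solve $q=\frac{2\sigma_w^2}{\pi}\arcsin\frac{2q}{1+2q}$, and scale the first layer so that its preactivations have variance $q$. By the formula of Williams (1997), the CK with $L$ hidden layers is
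$$q\,\varphi^{\circ L},\qquad \varphi(t)=\frac{\arcsin(\rho t)}{\arcsin\rho},\qquad \rho=\frac{2q}{1+2q}.$$

The function $\varphi$ is the offspring generating function of a Galton–Watson process $(Z_L)$, so $a_p=q\,\mathbb P(Z_L=p)$. The offspring number is at least 1, with mean $\chi=\varphi'(1)>1$ and finite variance. Hence $Z_L/\chi^L$ converges almost surely to a random variable $Y\in(0,\infty)$ (Athreya and Ney, 1972).

**Theorem 5.1.** *For this network, let $1\ll\chi^L\ll d$, and let $\log N=(\alpha+o(1))\,\chi^L\log(d/\chi^L)$ for a fixed $\alpha>0$. Then the optimal gain, in the sense of Theorem 3.1, is*
$$\sqrt{2qd\,\sup_{y>0}\ \mathbb P(Y\le y)\,h(\alpha/y)}+o(\sqrt d).$$

The supremum tends to $0$ as $\alpha\to0$ and to $\log2$ as $\alpha\to\infty$. Reaching any fixed fraction in $(0,1)$ of the maximum $\sqrt{2qd\log2}$ therefore takes $\exp\Theta\big(\chi^L\log(d/\chi^L)\big)$ queries.

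## 6 Conclusion

For deep, wide random networks on the cube, the spectrum controls more than behavior on typical inputs. Under (A1) and (A2), it determines what the best observer with a superpolynomial, subexponential budget can find. For relu, this separates looking simple from being simple over a polynomial range of depths.

We have not determined the optimal gain for fixed polynomial budgets or for exponential budgets. It would also be interesting to know whether the depth $d^{1/3}$ remains a barrier for polynomial-time algorithms that can read the weights.

## References

- L. Addario-Berry and P. Maillard (2020). The algorithmic hardness threshold for continuous random energy models. *Mathematical Statistics and Learning*.
- K. Athreya and P. Ney (1972). *Branching Processes*. Springer.
- T. Austin (2019). The structure of low-complexity Gibbs measures on product spaces. *Annals of Probability*.
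- P. Bartlett, S. Bubeck and Y. Cherapanamjeri (2021). Adversarial examples in multi-layer random ReLU networks. arXiv:2106.12611.
- S. Bubeck, Y. Cherapanamjeri, G. Gidel and R. Tachet des Combes (2021). A single gradient step finds adversarial examples on random two-layers neural networks. arXiv:2104.03863.
- Y. Cho and L. Saul (2009). Kernel methods for deep learning. *NeurIPS*.
- A. Daniely, R. Frostig and Y. Singer (2016). Toward deeper understanding of neural networks. arXiv:1602.05897.
- A. Daniely and H. Schacham (2020). Most ReLU networks suffer from $\ell^2$ adversarial perturbations. arXiv:2010.14927.
- G. De Palma, B. Kiani and S. Lloyd (2019). Random deep neural networks are biased towards simple functions. arXiv:1812.10156.
- A. El Alaoui, A. Montanari and M. Sellke (2021). Optimization of mean-field spin glasses. *Annals of Probability*.
- R. Eldan (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*.
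- D. Gamarnik, A. Jagannath and E. Kızıldağ (2023). Shattering in the Ising pure $p$-spin model. Preprint.
- B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari (2021). Linearized two-layers neural networks in high dimension. *Annals of Statistics*.
- G. Głuch and R. Urbanke (2020). Query complexity of adversarial attacks. arXiv:2010.01039.
- S. Hayou, A. Doucet and J. Rousseau (2019). On the impact of the activation function on deep neural networks training. *ICML*.
- B. Huang and M. Sellke (2021). Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv:2110.07847.
- J. Lee, Y. Bahri, R. Novak, S. Schoenholz, J. Pennington and J. Sohl-Dickstein (2018). Deep neural networks as Gaussian processes. *ICLR*.
- T. Liang and H. Tran-Bach (2022). Mehler's formula, branching process, and compositional kernels of deep neural networks. *JASA*.
- N. Linial, Y. Mansour and N. Nisan (1993). Constant depth circuits, Fourier transform, and learnability. *JACM*.
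- A. Montanari and Y. Wu (2022). Adversarial examples in random neural networks with general activations. arXiv:2203.17209.
- R. Neal (1996). *Bayesian Learning for Neural Networks*. Springer.
- M. Rahman and B. Virág (2017). Local algorithms for independent sets are half-optimal. *Annals of Probability*.
- E. Subag (2021). Following the ground states of full-RSB spherical spin glasses. *CPAM*.
- G. Valle-Pérez, C. Camargo and A. Louis (2019). Deep learning generalizes because the parameter-function map is biased towards simple functions. arXiv:1805.08522.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- C. Williams (1997). Computing with infinite networks. *NeurIPS*.
- G. Yang and H. Salman (2019). A fine-grained spectral perspective on neural networks. arXiv:1907.10599.

## A Related Works

De Palma et al. (2019) studied the Hamming distance to the nearest input with a different label in wide random networks. In Euclidean space, gradient methods find adversarial examples in random networks of constant depth (Daniely and Schacham, 2020; Bubeck et al., 2021; Bartlett et al., 2021; Montanari and Wu, 2022). Bartlett et al. also showed that relu networks of large polynomial depth can be nearly constant, and asked how sensitivity decays with depth in between. Montanari and Wu suggested that depth may make adversarial examples harder to find by a gradient step. Theorem 4.1 addresses both points on the cube, for all query algorithms. Głuch and Urbanke (2020) proved query lower bounds for attacks on other families of classifiers.

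For spin glasses with a fixed mixture, Subag (2021) and El Alaoui et al. (2021) gave efficient optimization algorithms. Huang and Sellke (2021) proved a corresponding limit for Lipschitz algorithms in even models. Addario-Berry and Maillard (2020) found an unconditional query threshold for the continuous random energy model, where the tree structure dictates what each query reveals. We know of no earlier formula for the optimal value under superpolynomial budgets in $p$-spin models or in wide networks.

Several of our tools have familiar origins.

- A union bound over tuples with prescribed overlaps is the method of multi-overlap gap arguments (Rahman and Virág, 2017). Gamarnik et al. (2023) use it for the Ising model with large $p$. Such arguments obtain the tuple from the stability of an algorithm. We obtain it from the dimension of the span of the queries.
- Lemma C.1 is in the spirit of the low-entropy decompositions of Austin (2019) and Eldan (2020).
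- Lemma C.2 is a version, for subgaussian measures, of the principle that about $d^k$ samples reveal degree $k$ and no more (Ghorbani et al., 2021).
- Proposition D.3 is Dudley's chaining with stopping times in place of nets.
- The regression step is the low-degree algorithm of Linial et al. (1993), run on a slice.

The branching process interpretation of deep kernels is due to Liang and Tran-Bach (2022). The $L^{-2}$ convergence of relu correlations appears in Hayou et al. (2019). The Bernstein, Sudakov, Sudakov–Fernique and Sauer–Shelah inequalities can be found in Vershynin (2018).

## B A Brief Review of Adaptive Gaussian Conditioning

Let $\mathcal H=\bigoplus_{p\ge1}(\mathbb R^d)^{\otimes p}$ and $\psi(x)=(\sqrt{a_p}\,x^{\otimes p})_{p\ge1}$. Let $G$ be the centered Gaussian process on $\mathcal H$ with $\mathbb E\,G(z)G(z')=\langle z,z'\rangle$. We realize the network as
$$f=\sqrt{a_0}\,\zeta+f^\circ,\qquad f^\circ(x)=G(\psi(x)),$$
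where $\zeta$ is an independent standard Gaussian. The kernel of $f^\circ$ is $\Phi^\circ=\Phi-a_0$, and $|\psi(x)|^2=W(\infty)$.

Consider a deterministic algorithm that queries $f^\circ$ at $x_1,\dots,x_N$. At the cost of one more query, which does not affect (1), we assume $x_N=\hat x$. Let $\mathcal F_t$ be generated by the first $t$ answers, and let $P_t$ be the projection onto the span of $\psi(x_1),\dots,\psi(x_t)$. Note that $P_t$ is $\mathcal F_{t-1}$-measurable.

Let $e_t$ be the $t$-th Gram–Schmidt vector of this sequence, or $0$ if the span does not grow. Put
$$\omega_t=G(e_t),\qquad M_t(z)=\sum_{s\le t}\omega_s\langle e_s,z\rangle .$$
In particular, $f^\circ(\hat x)=M_N(\psi(\hat x))$.

**Fact B.1.** *Given $\mathcal F_{t-1}$, the variable $\omega_t$ is $\mathcal N(0,|e_t|^2)$. Given $\mathcal F_t$, the variable $G(z)-M_t(z)$ is centered Gaussian with variance at most $|z|^2$. For fixed $z$ and $\theta$, the process $\exp(\theta M_t(z)-\theta^2|P_tz|^2/2)$ is a martingale. Consequently, for $a,b>0$,*
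$$\mathbb P\big(\exists t:\ M_t(z)\ge a,\ |P_tz|^2\le b\big)\le e^{-a^2/2b}. \tag{2}$$

The first three statements follow by induction on $t$, since $G$ is independent on orthogonal subspaces. The last is the maximal inequality for this martingale with $\theta=a/b$.

## C Basic Properties of Large Sets and of Neural Kernels

We first show that every set carries a subgaussian measure of almost full entropy.

**Lemma C.1.** *Let $A$ be a nonempty subset of the cube, and let $\lambda>0$. There is a probability measure $\nu$ on $A$, with mean $m$, such that $\nu(x)\le e^{\lambda d/2}/|A|$ for all $x$, and*
$$\mathbb E_\nu\, e^{\langle\theta,x-m\rangle}\le e^{|\theta|^2/(2\lambda d)}\qquad\text{for all }\theta\in\mathbb R^d .$$

*Proof.* Let $m$ maximize $Z(m)=\sum_{x\in A}e^{-\lambda d|x-m|^2/2}$ over $\mathbb R^d$, and set $\nu(x)=e^{-\lambda d|x-m|^2/2}/Z(m)$. The first bound holds because $Z(m)\ge Z(0)=|A|e^{-\lambda d/2}$. The second is the inequality $Z(m+\theta/(\lambda d))\le Z(m)$ after expanding the square. Its first-order term at $\theta=0$ shows that $m$ is the mean. ∎

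Next, fix a subspace $U\subseteq\mathbb R^d$ and an integer $\kappa\ge1$. Write $x_U$ for the projection of $x$ onto $U$, and put $s(x)=|x_U|^2$. Expand $x^{\otimes p}=(x_U+(x-x_U))^{\otimes p}$ and sort the terms by their number of factors in $U$. This gives $\psi=\psi_{<\kappa}+\psi_{\ge\kappa}$, where the two parts lie in fixed orthogonal subspaces of $\mathcal H$. We have
$$\langle\psi_{<\kappa}(x),\psi_{<\kappa}(y)\rangle=\sum_{p\ge1}a_p\sum_{j<\kappa}\binom pj\langle x_U,y_U\rangle^j\langle x-x_U,y-y_U\rangle^{p-j}, \tag{3}$$
and likewise for $\psi_{\ge\kappa}$ with the sum over $j\ge\kappa$. In particular, $|\psi_{<\kappa}(x)|^2=B(\kappa,s(x))$, where
$$B(\kappa,s)=\sum_{p\ge1}a_p\,\mathbb P(\mathrm{Bin}(p,s)<\kappa).$$
The next lemma says that a subspace of low dimension captures little beyond this part.

**Lemma C.2.** *Let $\nu$ be a probability measure on the cube with $\mathbb E_\nu e^{\langle\theta,x_U\rangle}\le e^{\sigma^2|\theta|^2/2}$ for all $\theta$. Let $P$ be an orthogonal projection in $\mathcal H$ of rank at most $N$, and let $s_0>0$. Then*
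$$\mathbb E_\nu\Big[\mathbb 1_{s(x)\ge s_0}\Big(|P\psi(x)|-\sqrt{B(\kappa,s(x))}\Big)_+^2\Big]\le W(\infty)\sqrt{2N\,(2\kappa\sigma^2/s_0)^\kappa}.$$

*Proof.* Let $R=\mathbb E_\nu[\mathbb 1_{s(x)\ge s_0}\,\psi_{\ge\kappa}(x)\otimes\psi_{\ge\kappa}(x)]$. By the triangle inequality, the left side is at most $\operatorname{tr}(PR)\le\sqrt N\,\|R\|_{HS}$.

Let $c(x,y)$ be the cosine of the angle between $x_U$ and $y_U$. Since $|x_U||y_U|+|x-x_U||y-y_U|\le1$, the version of (3) for $\psi_{\ge\kappa}$ gives
$$|\langle\psi_{\ge\kappa}(x),\psi_{\ge\kappa}(y)\rangle|\le W(\infty)\,|c(x,y)|^\kappa .$$
For a unit vector $e$, the subgaussian bound gives $\mathbb E_\nu\langle x_U,e\rangle^{2\kappa}\le2\,\kappa!\,(2\sigma^2)^\kappa$. Apply this with $e=y_U/|y_U|$, where $y\sim\nu$ is independent of $x$. We obtain
$$\|R\|_{HS}^2\le W(\infty)^2\,\mathbb E\big[\mathbb 1_{s(x),s(y)\ge s_0}\,c(x,y)^{2\kappa}\big]\le 2W(\infty)^2(2\kappa\sigma^2/s_0)^\kappa. \qquad∎$$

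Finally, we compute the spectrum of deep relu kernels.

**Lemma C.3.** *There are absolute constants $c,C>0$ such that $\Phi_L$ satisfies the following.*

*(i) $1-\Phi_L(t)\le C/L^2$ on $[-1,1]$, and $1-\Phi_L(t)\ge c/L^2$ for $t\le\cos(1/L)$.*

*(ii) $a_1\ge c/L^3$, and $W(p)\le C\min(\sqrt p,L)/L^3$.*

*(iii) If $1\ll p\ll L^2$, then $W(p)=(c_*+o(1))\sqrt p/L^3$.*

*(iv) For $L\ge3$, the matrix $(\Phi_L(\langle x,y\rangle))_{x,y\in\{\pm1\}^d}$ has smallest eigenvalue at least $cL^{-3}d^{-5}$.*

*Proof.* For $\theta\in(0,\pi/2]$, put $\theta_l=\arccos\Phi_l(\cos\theta)$, with $\theta_0=\theta$. We have $\Lambda(\cos\theta)=\cos\theta+(\sin\theta-\theta\cos\theta)/\pi$. Therefore
$$0<\theta_{l+1}<\theta_l,\qquad \theta_{l+1}=\theta_l-\frac{\theta_l^2}{3\pi}+O(\theta_l^3).$$
So $1/\theta_{l+1}-1/\theta_l$ equals $1/(3\pi)+O(\theta_l)$, and by compactness it lies between two positive constants. Summing over $l$ gives
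$$\theta_l\asymp\frac{\theta}{1+l\theta},\qquad\sum_l\theta_l^2=O(\theta),\qquad\frac1{\theta_L}=\frac1\theta+\frac L{3\pi}+O(\log(2+L)).$$
Part (i) follows, because $\Phi_L$ is nondecreasing and $\Phi_L(-1)=\Phi_{L-1}(0)$.

Next, $\Lambda'(\cos\theta_l)=1-\theta_l/\pi=(\theta_{l+1}/\theta_l)^3e^{O(\theta_l^2)}$. By the chain rule,
$$\Phi_L'(\cos\theta)=(\theta_L/\theta)^3\,e^{O(\theta)}. \tag{4}$$
Taking $\theta=\pi/2$ gives $a_1\asymp L^{-3}$. For an integer $p\ge1$, (4) also gives
$$\sum_{j\le p}ja_j\le e\,\Phi_L'(1-1/p)=O(p^{3/2}/L^3).$$
Summing over dyadic ranges of $j$ yields $W(p)=O(\sqrt p/L^3)$. Moreover $W(\infty)=1-\Phi_L(0)=O(L^{-2})$. This proves (ii).

For (iii), fix $s>0$ and take $\cos\theta=e^{-s/p}$. Then $\theta\sim\sqrt{2s/p}$ and $\theta_L\sim3\pi/L$, so (4) gives
$$L^3p^{-3/2}\sum_jja_je^{-sj/p}\to27\pi^3(2s)^{-3/2}.$$
By the continuity theorem for Laplace transforms, the measures $L^3p^{-3/2}\sum_jja_j\delta_{j/p}$ converge vaguely to $\frac{c_*}2y^{1/2}\,dy$. Integrating $1/y$ over $(\eta,1]$ gives
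$$L^3p^{-1/2}\big(W(p)-W(\eta p)\big)\to c_*(1-\sqrt\eta).$$
Now let $\eta\to0$, using (ii) to bound $W(\eta p)$.

For (iv), write $\Lambda(t)=\frac1\pi+\frac t2+\sum_{n\ge1}b_nt^{2n}$. Since $\Lambda''(t)=1/(\pi\sqrt{1-t^2})$, we have $b_1=\frac1{2\pi}$ and $b_n\asymp n^{-5/2}$. Comparing power series coefficient by coefficient,
$$\Phi_L\ \ge\ \Phi_{L-2}'(0)\Big(\frac\Lambda2+\frac{\Lambda^2}{2\pi}\Big)\ \ge\ cL^{-3}n^{-5/2}(1+t)\,t^{2n}.$$
Every monomial is a positive semidefinite kernel, so the same ordering holds for the kernel matrices. For $n=d^2$, the matrix of $(1+t)t^{2n}$ has diagonal entries 2 and off-diagonal entries at most $2e^{-4d}$. Its smallest eigenvalue is therefore at least 1. ∎

## D Omitted Proofs

In D.1 and D.2 we rescale so that $w=1$. We record three consequences of the assumptions.

First, (A2) gives $W(\infty)=o(d)$. The mean of $f^\circ$ over the cube has variance at most $W(\infty)$, so the gain is $f^\circ(\hat x)+o_{\mathbb P}(\sqrt d)$.

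Second, $\Phi^\circ(\rho)=(1-\rho)\sum_{p\ge1}W(p)\rho^p$, and $W(p)\le C_0p$ for $p\ge1$. By (A1) and dominated convergence,
$$\sup_{|t|\le\rho}|\Phi^\circ(t)|\to0\qquad\text{for every fixed }\rho\in(0,1). \tag{5}$$

Third, concavity of $h$ gives $F(ck)^2\le cF(k)^2$ for $c\ge1$. We abbreviate $F=F(k)$.

### D.1 The Upper Bound

*Proof of Theorem 3.1(i).* Fix a large $\alpha$. Split $f^\circ=f_1+f_2$ into the independent parts with degrees $p\le\alpha k$ and $p>\alpha k$. To bound either part, condition on the other part, on $\zeta$, and on the algorithm's random seed. What remains is a deterministic algorithm that queries only the part being bounded.

The part $f_1$ has variance at most $C_0\alpha^\gamma$, and its value of $F$ is no larger than that of $f^\circ$. By Proposition D.1, $f_1(\hat x)\le\sqrt d(F+\delta)$ with probability tending to 1.

By Proposition D.3 and Markov's inequality, $\limsup_d\mathbb P(f_2(\hat x)>\delta\sqrt d)$ tends to 0 as $\alpha\to\infty$. Both estimates are uniform over algorithms. Since $\delta$ is arbitrary, this proves (i). ∎

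**Proposition D.1.** *Assume (1), (A1), and $W(\infty)\le C_1$ for a constant $C_1$. For every $\delta>0$, uniformly over deterministic $N$-query algorithms,*
$$\mathbb P\big(f^\circ(\hat x)>\sqrt d(F+3\delta)\big)\to0.$$

For a tuple $X=(x^1,\dots,x^r)$ of points of the cube, define
$$\Psi(X)=\sum_{i=1}^r\psi(x^i),\qquad u(X)=1-\Big|\frac1r\sum_{i=1}^r x^i\Big|^2 .$$
A small value of $u(X)$ means that the tuple is tightly clustered.

*Proof.* Put $\lambda=\delta^2/(4C_1)$, and consider the set of promising inputs at time $t$,
$$A_t=\{x:M_t(\psi(x))\ge\sqrt d(F+\delta)\}.$$

*We first control all tuples at once.* Let $r$ be a large constant. The mean $m$ of an $r$-tuple takes at most $(r+1)^d$ values. By the entropy bound on binomial coefficients and concavity of $h$, the number of tuples with a given mean $m$ is at most
$$\exp\Big(r\sum_ih(1-m_i^2)\Big)\le\exp\big(rd\,h(1-|m|^2)\big).$$
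Hence $\sum_Xe^{-rd\,h(u(X))}\le(r+1)^d$.

Let $\ell_r=1+\log(r+1)$. Apply (2) to $z=\Psi(X)$ for every tuple $X$ and every positive integer $b\le r(C_1+1)+1$. With probability $1-O(e^{-d})$, for all such $X$ and $b$ and all $t$,
$$|P_t\Psi(X)|^2\le b\quad\Longrightarrow\quad M_t(\Psi(X))<\sqrt{2bd\,\big(r\,h(u(X))+\ell_r\big)}. \tag{6}$$

*Next we show that, on this event, $|A_t|<e^{\lambda d}$ for every $t$.* Suppose not. Lemma D.2 with $\delta'=\delta^2/2$ gives a tuple $X$ of points of $A_t$ with
$$2h(u(X))\,|P_t\Psi(X)|^2\le r(F^2+\delta^2/2),\qquad|P_t\Psi(X)|^2\le r(C_1+1).$$
Take $b=\lfloor|P_t\Psi(X)|^2\rfloor+1$ in (6). By linearity, $M_t(\Psi(X))\ge r\sqrt d(F+\delta)$. Therefore
$$r^2(F+\delta)^2\le r^2(F^2+\delta^2/2)+2r+2\big(r(C_1+1)+1\big)\ell_r .$$
This is false once $r$ is large in terms of $\delta$ and $C_1$.

*Finally we show that so few candidates cannot improve much.* The set $A_t$ is $\mathcal F_t$-measurable. Consider the event that some $t$ with $|A_t|<e^{\lambda d}$ has a point $x\in A_t$ with
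$$f^\circ(x)-M_t(\psi(x))>\delta\sqrt d.$$
By Fact B.1, its probability is at most $Ne^{\lambda d}e^{-\delta^2d/(2C_1)}$. This tends to 0, because $\log N=o(d)$. Similarly, with probability tending to 1, we have $|\omega_t|\sqrt{C_1}\le\delta\sqrt d$ for all $t$. Assume that none of the exceptional events above occurs.

If $\hat x\notin A_N$, then $f^\circ(\hat x)=M_N(\psi(\hat x))<\sqrt d(F+\delta)$. Otherwise, let $t\ge1$ be the first time at which $\hat x\in A_t$. The bound on $\omega_t$ gives $M_t(\psi(\hat x))\le\sqrt d(F+2\delta)$. Hence $f^\circ(\hat x)\le\sqrt d(F+3\delta)$. ∎

The geometric input was the following deterministic statement.

**Lemma D.2.** *Under the assumptions of Proposition D.1, fix $\lambda,\delta'>0$ and $r\ge1$. The following holds for all large $d$. For every orthogonal projection $P$ of rank at most $N$ and every subset $A$ of the cube with $|A|\ge e^{\lambda d}$, there is $X\in A^r$ with*
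$$2h(u(X))\,|P\Psi(X)|^2\le r(F^2+\delta'),\qquad|P\Psi(X)|^2\le r(C_1+1).$$

*Proof.* Take $\nu$ and $m$ from Lemma C.1, and set $u=1-|m|^2$. We show that $r$ independent samples from $\nu$ work with probability tending to 1. All estimates are uniform in $A$ and $P$.

The entropy of $\nu$ is at least $\lambda d/2$. By subadditivity and concavity, it is at most $\sum_ih(1-m_i^2)\le d\,h(u)$. So $u\ge u_0$ for a constant $u_0>0$ depending only on $\lambda$.

Let $U=m^\perp$. Under $\nu$, each unit linear functional of $x-m$ has mean zero and variance at most $1/(\lambda d)$. Hence, for independent $x,y\sim\nu$,
$$s(x)=u+o_{\mathbb P}(1),\qquad\langle x,y\rangle=1-u+o_{\mathbb P}(1). \tag{7}$$
Fix $\varepsilon\in(0,1)$. With probability tending to 1, we then have $u(X)\le(1+\varepsilon)u$, and $s(x^i)\ge u/(1+\varepsilon)$ for each $i$.

*Diagonal terms.* Since $x_U=(x-m)_U$, Lemma C.2 applies with
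$$\sigma^2=1/(\lambda d),\qquad s_0=u_0/2,\qquad \kappa=\lceil(1+\varepsilon)k\rceil.$$
Its right side tends to 0, because
$$\log\big[N(2\kappa\sigma^2/s_0)^\kappa\big]=-(\varepsilon+o(1))\,k\log(d/k).$$
If $s\ge u/(1+\varepsilon)$ and $p>(1+\varepsilon)^3k/u$, then $\mathrm{Bin}(p,s)$ has mean at least $(1+\varepsilon)^2k$. By Chebyshev's inequality, it is less than $\kappa$ with probability at most $1/(\varepsilon^2k)$. Therefore
$$|P\psi(x^i)|^2\le W\big((1+\varepsilon)^3k/u\big)+o_{\mathbb P}(1).$$

*Cross terms.* Let $R=\mathbb E_\nu[\psi(x)\otimes\psi(x)]$. By (5), (7) and $u\ge u_0$,
$$\mathbb E\langle P\psi(x),P\psi(y)\rangle^2=\|PRP\|_{HS}^2\le\|R\|_{HS}^2=\mathbb E\,\Phi^\circ(\langle x,y\rangle)^2\to0 .$$

Together, these estimates give
$$|P\Psi(X)|^2\le r\,W\big((1+\varepsilon)^3k/u\big)+o_{\mathbb P}(1),$$
which implies the second claim. For the first claim, use
$$2h\big((1+\varepsilon)u\big)\,W\big((1+\varepsilon)^3k/u\big)\le(1+\varepsilon)\,F\big((1+\varepsilon)^3k\big)^2\le(1+\varepsilon)^4F^2 .$$
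Since $F^2\le2C_1\log2$, it suffices to choose $\varepsilon$ small. ∎

It remains to handle the high degrees, whose total variance may be unbounded.

**Proposition D.3.** *Assume (1) and (A2), and suppose that $a_p=0$ for $1\le p\le\alpha k$, where $\alpha$ is a sufficiently large constant. Then, uniformly over deterministic $N$-query algorithms,*
$$\mathbb E\,f^\circ(\hat x)_+\le(\epsilon(\alpha)+o(1))\sqrt d.$$
*Here $\epsilon(\alpha)$ depends only on $\alpha$, $C_0$ and $\gamma$, and it tends to 0 as $\alpha\to\infty$.*

*Proof.* Put $D=d/k$. For large $d$ we have $N\le D^{2k}$, and (A2) gives $W(\infty)\le C_0D^\gamma$. Choose $\beta\in(0,1)$ with $\gamma'=\gamma(1+\beta)<1$. Choose $K\ge1$ such that
$$1+\log(4K)+2\log y\le Ky^\beta/6\qquad\text{for all }y\ge1. \tag{8}$$
Let $J=\lceil\log_2d\rceil$. For $0\le j\le J$, define
$$m_j=\lceil d/2^j\rceil,\qquad n_j=(ed/m_j)^{m_j},\qquad\kappa_j=\lceil Kk\,2^{j\beta}\rceil .$$
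Then $\log(1+n_j)=O(d(j+1)2^{-j})$. Let $j_0$ be the largest $j$ with $4K2^{j(1+\beta)}\le\alpha$.

*We first count the well-explained inputs.* We claim that, for every orthogonal projection $P$ of rank at most $N$,
$$\#\{x:|P\psi(x)|^2>v_j\}\le n_j\qquad(j_0\le j\le J), \tag{9}$$
where $v_{j_0}=o(1)$ and $v_j=C2^{j\gamma'}$ for $j>j_0$. The constant $C$ depends only on $C_0$ and $\gamma$.

Suppose first that $m_j<2e\kappa_j$, which cannot happen for $j=j_0$ when $d$ is large. Then $D=O(2^{j(1+\beta)})$. So $W(\infty)\le v_j$ for a suitable $C$, and the set in (9) is empty.

Otherwise, $\ell=\log(m_j/2\kappa_j)\ge1$. Since $m_j/2\kappa_j\ge D/(4K2^{j(1+\beta)})$, inequality (8) with $y=2^j$ gives $\log D\le\ell K2^{j\beta}/6$. Thus $(2\kappa_j/m_j)^{\kappa_j}\le D^{-6k}$.

Suppose that the set in (9) has more than $n_j$ points. By the Sauer–Shelah lemma, it realizes every sign pattern on some set $I$ of $m_j$ coordinates. Let $\nu$ be uniform on one representative of each pattern. Apply Lemma C.2 with $U=\mathbb R^I$, $\kappa=\kappa_j$, $\sigma^2=1/d$ and $s_0=m_j/d$. Its right side is at most $\sqrt2C_0D^{\gamma-2k}\le1/D$. So some point of the set satisfies
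$$|P\psi(x)|^2\le2B(\kappa_j,m_j/d)+2/D. \tag{10}$$

Put $p_j=2^{j+1}\kappa_j$, so that $k\le p_j\le4Kk2^{j(1+\beta)}$. For an integer $i\ge1$ and $p>ip_j$, the Chernoff bound gives $\mathbb P(\mathrm{Bin}(p,m_j/d)<\kappa_j)\le e^{-i\kappa_j/4}$. By (A2),
$$B(\kappa_j,m_j/d)\le W(p_j)+\sum_{i\ge1}W((i+1)p_j)\,e^{-i\kappa_j/4}\le W(p_j)+O(2^{j\gamma'}e^{-k/4}).$$
Here $W(p_j)=O(2^{j\gamma'})$, and $W(p_{j_0})=0$ because $p_{j_0}\le\alpha k$. So we may choose $v_j$ of the stated form to be at least the right side of (10). This contradicts the definition of the set and proves (9).

*Now we chain along the explained variance.* Let $\tau_j(x)$ be the last time $t\le N$ with $|P_t\psi(x)|^2\le v_j$. This is a stopping time, because $P_{t+1}$ is $\mathcal F_t$-measurable. Taking $C\ge C_0$ ensures $v_J\ge W(\infty)$, so $\tau_J(x)=N$. Therefore
$$M_N(\psi(x))=M_{\tau_{j_0}(x)}(\psi(x))+\sum_{j=j_0}^{J-1}\Delta_j(x),$$
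where $\Delta_j(x)$ is the increment of $M_t(\psi(x))$ from time $\tau_j(x)$ to time $\tau_{j+1}(x)$.

This increment vanishes unless $\tau_j(x)<N$. By (9), that holds for at most $n_j$ points in every run. Optional stopping in Fact B.1 gives, for $\theta>0$,
$$\mathbb E\sum_x\mathbb 1_{\tau_j(x)<N}\,e^{\theta\Delta_j(x)}\le n_j\,e^{\theta^2v_{j+1}/2}.$$
By Jensen's inequality and optimization over $\theta$,
$$\mathbb E\max_x\Delta_j(x)_+\le\sqrt{2v_{j+1}\log(1+n_j)}.$$
In the same way, the first term contributes at most $\sqrt{2v_{j_0}\log(1+2^d)}=o(\sqrt d)$. Summing,
$$\mathbb E f^\circ(\hat x)_+\le o(\sqrt d)+O(\sqrt d)\sum_{j\ge j_0}\sqrt{(j+1)\,2^{-j(1-\gamma')}} .$$
The series converges, and $j_0\to\infty$ as $\alpha\to\infty$. ∎

### D.2 The Matching Algorithm

On a slice $T$, take $U=\mathbf 1^\perp$ and write $f_{<\kappa}(x)=G(\psi_{<\kappa}(x))$. Lemma D.4 below shows that regression attains the expected maximum of $f_{<\kappa}$ on $T$, up to a negligible error. We first compute this maximum.

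*Proof of Theorem 3.1(ii).* By (A2), $W(k/u)h(u)=O(u^{1-\gamma}\log(e/u))$. So there is a constant $u_0=u_0(\delta)>0$, and some $u_*\in[u_0,1]$, with
$$\sqrt{2W(k/u_*)\,h(u_*)}\ge F-\delta/2 .$$
Fix a small $\varepsilon>0$. Let $\kappa=\lfloor(1-\varepsilon)k\rfloor$, and let $T$ be a nonempty slice with parameter $u=(1-2\varepsilon)u_*+O(1/d)$.

Lemma D.4 uses at most $1+d^7(ed/\kappa)^\kappa$ queries. This is less than $N$ for large $d$, because $k\log(d/k)\gg\log d$. Since $W(\infty)=o(d)$, it remains to bound $\mathbb E\max_Tf_{<\kappa}$ from below.

On $T$, the variance of $f_{<\kappa}$ is $B(\kappa,u)$. For $p\le k/u_*$, the mean of $\mathrm{Bin}(p,u)$ is at most $(1-2\varepsilon)k+o(1)$. So Chebyshev's inequality gives $B(\kappa,u)\ge W(k/u_*)-o(1)$.

Fix a small $\eta>0$, and call $x,y\in T$ *close* if $|\langle x_U,y_U\rangle|>u-\eta$. In that case $y_U$ is within $\sqrt{2\eta}$ of $x_U$ or of $-x_U$. The points close to $x$ therefore lie in two sets of Hamming diameter at most $2\eta d$, so there are at most $2e^{dH(2\eta)}$ of them. Greedy selection gives a set $T'\subseteq T$ with no two distinct points close, and
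$$\log|T'|\ge d\big(h(u)-H(2\eta)-o(1)\big).$$

By (3) and (5), the covariance of $f_{<\kappa}$ at distinct points of $T'$ is at most $\Phi^\circ(1-\eta)=o(1)$. Comparing with independent Gaussians by the Sudakov–Fernique inequality gives
$$\mathbb E\max_Tf_{<\kappa}\ge\sqrt{2d\,W(k/u_*)\big(h(u)-H(2\eta)\big)}-o(\sqrt d).$$
Finally, $h(u)\ge(1-2\varepsilon)h(u_*)-o(1)$, and $W(k/u_*)\le C_0u_0^{-\gamma}$. Taking $\varepsilon$ and $\eta$ small proves the claim. ∎

**Lemma D.4.** *Let $T$ be a nonempty slice, let $1\le\kappa\le d$, and put $D_\kappa=\sum_{j<\kappa}\binom dj$. There is a nonadaptive algorithm with $1+d^7D_\kappa$ queries, one of which is $\mathbf 1$, such that for every $t\ge3$,*
$$\mathbb P\Big(f^\circ(\hat x)\ge\mathbb E\max_Tf_{<\kappa}-t\sqrt{W(\infty)}\Big)\ge1-18/t^2-o(1).$$
*The term $o(1)$ depends only on $d$.*

*Proof.* Rescale so that $W(\infty)=1$; the case $W(\infty)=0$ is trivial. Let $\Pi$ be the orthogonal projection in $L^2(T)$ onto the polynomials of degree less than $\kappa$. Let $\Pi(x,y)$ be its kernel with respect to the uniform measure, and put $g=\Pi f^\circ$.

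*We first analyze an algorithm that knows $g$.* A matrix on $T$ that is invariant under permutations of the coordinates depends only on $\langle x,y\rangle$, so it is symmetric. Products of invariant matrices are invariant, and hence symmetric, so any two invariant matrices commute. In particular, $\Pi$ commutes with the covariance of $f^\circ$ on $T$. It follows that $g$ and $f^\circ-g$ are independent, and that each has variance at most 1 at every point.

On $T$, the component $x-x_U$ is constant, so $f_{<\kappa}$ is a polynomial of degree less than $\kappa$. Thus $g=f_{<\kappa}+\Pi(f^\circ-f_{<\kappa})$ is a sum of two independent centered terms. Jensen's inequality gives $\mathbb E\max_Tg\ge\mathbb E\max_Tf_{<\kappa}$.

Sample $x^*\in T$ with probability proportional to $e^{d\,g(x)}$. Then:

- $g(x^*)\ge\max_Tg-1$, except with probability $2^de^{-d}$;
- $\max_Tg$ has variance at most 1, by the Gaussian Poincaré inequality;
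- $(f^\circ-g)(x^*)$ has mean 0 and variance at most 1, by independence.

Two applications of Chebyshev's inequality give the stated bound for $x^*$.

*Now we estimate $g$ from queries.* Put $\tilde f=f-f(\mathbf 1)$, so that $\Pi\tilde f-g$ is constant on $T$. Query $\mathbf 1$ and $n=d^7D_\kappa$ independent uniform points $y^1,\dots,y^n$ of $T$. Set
$$\hat g(x)=\frac1n\sum_{i=1}^n\Pi(x,y^i)\,\tilde f(y^i).$$
Permutations act transitively on $T$. Hence $\mathbb E_y\Pi(x,y)^2=\Pi(x,x)\le D_\kappa$ and $|\Pi(x,y)|\le D_\kappa$.

By a union bound, $\|\tilde f\|_\infty\le4\sqrt d$ with probability $1-o(1)$. Given such an $f$, Bernstein's inequality yields, for each $x\in T$,
$$\mathbb P\big(|\hat g(x)-\Pi\tilde f(x)|>d^{-2}\big)\le2e^{-d^2/40}.$$
So $\|\hat g-\Pi\tilde f\|_\infty\le d^{-2}$ with probability $1-o(1)$.

The algorithm outputs $\hat x\in T$ with probability proportional to $e^{d\,\hat g(x)}$. On the event above, this distribution is within total variation $e^{2/d}-1$ of the distribution of $x^*$. ∎

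### D.3 Relu Networks

*Proof of Theorem 4.1.*

(a) Apply Lemma D.4 with $\kappa=2$ on the slice where $\sum_ix_i$ is 0 or 1, according to the parity of $d$. This takes at most $d^9$ queries.

The process $f_{<2}$ contains the degree 1 part of $f^\circ$ as an independent summand. This part is a linear function with independent $\mathcal N(0,a_1/d)$ coefficients. Pair up the coordinates, and give each pair the better of the two sign patterns $(+,-)$ and $(-,+)$. This shows that
$$\mathbb E\max_Tf_{<2}\ge c\sqrt{a_1d},$$
which tends to infinity by Lemma C.3(ii).

Since $W(\infty)\le1$ and $a_0\le1$, we get $f(\hat x)\to+\infty$ in probability. The same queries serve for $-f$. We output whichever of the two points the sign of $f(\mathbf 1)$ calls for.

(b) Put $k=bL^6/d^2$ and $w=\sqrt k/L^3=\sqrt b/d$. Then $1\ll k\ll L^2\ll d$, and (1) holds. Lemma C.3(ii) gives (A1), and it gives (A2) with $\gamma=1/2$.

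By Lemma C.3(iii) and monotonicity, $W(k/u)/w\to c_*/\sqrt u$ uniformly on compact subsets of $(0,1]$. Small values of $u$ contribute negligibly, by (A2). Hence
$$F(k)^2/w\to2c_*\sup_{0<u\le1}h(u)/\sqrt u .$$

We claim that this supremum is $\log2$, attained at $u=1$. Both $1-h(u)/\log2$ and $1-\sqrt u$ are probability generating functions in the variable $1-u$. Their $n$-th coefficients are, respectively,
$$\frac1{2n(2n-1)\log2}\qquad\text{and}\qquad\frac{\binom{2n}n}{(2n-1)4^n}.$$
The ratio of the second to the first increases with $n$. So the second distribution is stochastically larger, and its generating function is smaller. This says that $h(u)\le\sqrt u\,\log2$, which proves the claim.

We conclude that
$$\sqrt d\,F(k)\to z:=\sqrt{2c_*\log2}\;b^{1/4}.$$
Now $f(\mathbf 1)$ is a standard Gaussian, and $f(\mathbf 1)-\bar f=o_{\mathbb P}(1)$ because $W(\infty)\to0$.

Theorem 3.1(i), applied to $f$ and to $-f$, shows that every algorithm has $|f(\hat x)-f(\mathbf 1)|\le z+o_{\mathbb P}(1)$. So success requires $|f(\mathbf 1)|\le z+o_{\mathbb P}(1)$.

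Conversely, fix $\delta>0$. The algorithm of Theorem 3.1(ii) queries $\mathbf 1$, and the same queries serve for $f$ and $-f$. With probability tending to 1, it finds one point with value at least $f(\mathbf 1)+z-\delta$ and one with value at most $f(\mathbf 1)-z+\delta$. It then succeeds whenever $|f(\mathbf 1)|<z-\delta$. Therefore
$$\pi_N\to\mathbb P(|\mathcal N(0,1)|\le z)=\operatorname{erf}(z/\sqrt2).$$
A polynomial budget is eventually smaller than this $N$ for every $b>0$, which gives the last assertion of (b).

(c) Consider the subcube through $\mathbf 1$ with $r$ free coordinates. Greedy selection gives $e^{cr}$ points in it at mutual Hamming distance at least $r/4$. Their overlaps are at most $1-r/(2d)\le\cos(1/L)$, because $r\ge L^2$ and $L^4\ge d$.

By Lemma C.3(i), the differences of $f$ between these points have variance at least $c/L^2$. By Sudakov's inequality, the expected maximum of $f$ on the subcube is at least $c'\sqrt r/L$, which tends to infinity. The maximum has variance at most 1, so it is positive with probability tending to 1. By symmetry, the minimum is negative with probability tending to 1.

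(d) With probability tending to 1,
$$\|f^\circ\|_\infty\le2\sqrt{dW(\infty)}=O(\sqrt d/L)\to0.$$
Since $a_0\to1$, the sign of $f$ equals the sign of $\zeta$ everywhere, with probability tending to 1. ∎

### D.4 Finite Width

Given the hidden layers, the output of a finite network is a centered Gaussian process. Let $K'$ be its covariance, with the deterministic normalization under which its infinite-width limit is $K(x,y)=\Phi_L(\langle x,y\rangle)$.

**Fact D.5** (Daniely et al., 2016, relu case). *There are absolute constants $c,C>0$ with the following property. If $\varepsilon\le c/L$ and the width satisfies $n\ge CL^2\log(L/\delta)/\varepsilon^2$, then for each fixed pair $x,y$ we have $|K'(x,y)-K(x,y)|\le\varepsilon$ with probability at least $1-\delta$.*

*Proof of Proposition 4.2.* Take $\varepsilon=N^{-2}d^{-8}$ and $\delta=8^{-d}$. The width $n\ge N^4d^{19}$ suffices for Fact D.5. By a union bound, with probability at least $1-2^{-d}$, all entries of $K'-K$ are at most $\varepsilon$ in absolute value. Condition on hidden layers with this property. Since $\varepsilon=o(L^{-2})$, the proof of Theorem 4.1(c) applies to $K'$.

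Now fix a deterministic algorithm. Adding $\mathbf 1$ and $\hat x$ to its queries, we may assume that it queries exactly $N'\le N+2$ distinct points and that its answers determine whether it succeeds.

Under $K$, the vector $y$ of answers has density equal to that of $\mathcal N(0,K_S)$ at $y$. Here $S=S(y)$ is the list of points queried, and $K_S$ is the corresponding submatrix. The same holds under $K'$. By Lemma C.3(iv), for every $S$,
$$(1-\xi)K_S\preceq K'_S\preceq(1+\xi)K_S,\qquad\xi=O(N\varepsilon L^3d^5)=O\big(1/(Nd)\big).$$
The logarithm of the ratio of the density under $K$ to the density under $K'$ is therefore at most
$$N'\xi/2+\xi\,y^\top K_S^{-1}y.$$
Under $K$, this quadratic form is the sum of the squares of the $N'$ standardized innovations, so it has mean $N'$. The relative entropy between the two laws is thus $O(1/d)$.

By Pinsker's inequality, the success probabilities differ by $o(1)$, uniformly over deterministic algorithms. Averaging over the seed covers randomized algorithms. ∎

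### D.5 Erf Networks

*Proof of Theorem 5.1.* Take $k=\alpha\chi^L$ and $w=q$. Then $W(p)=q\,\mathbb P(Z_L\le p)$. Condition (A2) holds because $W(\infty)=w$. Condition (A1) holds because $Z_L\to\infty$ almost surely.

Fix $\varepsilon>0$. Since $Z_L/(\chi^LY)\to1$ almost surely, for all large $L$ and all $y>0$ we have
$$\mathbb P\big(Y\le y/(1+\varepsilon)\big)-\varepsilon\le W(y\chi^L)/q\le\mathbb P\big(Y\le(1+\varepsilon)y\big)+\varepsilon .$$
Multiply by $h(\alpha/y)$, take the supremum over $y$, and use $h((1+\varepsilon)u)\le(1+\varepsilon)h(u)$. Letting $\varepsilon\to0$ gives
$$F(k)^2\to2q\sup_{y>0}\mathbb P(Y\le y)\,h(\alpha/y).$$
Theorem 3.1 completes the proof. ∎
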